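# Optimized Schwarz methods with overlap for the Helmholtz equation: complex parameters, higher degree and many strips

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Transmission conditions (TCs) of impedance type entered Schwarz methods for the Helmholtz equation with Després [3], and were combined with overlap in [2]. Their parameters were optimized for two subdomains *without* overlap in [7, 6], and rational conditions of high degree were studied in [12, 5]. The optimization *with* overlap $L$ is due to Gander and Zhang [8], see also the journal version [9]. For two subdomains and two parameters on the ray $(1-i)\mathbb R_+$, [8] gives the best convergence factor $1-O(L^{1/5})$ at a fixed wave number $\omega$, and its counterpart for $L\asymp\omega^{-\gamma}$, $\gamma\ge1$. These parameters performed poorly on many subdomains, and [8] left the right choice open. Many strips have since been analyzed with Taylor and PML conditions in [10] and with absorption in [1]. For complex diffusion, the optimization on many strips was carried out in [4], where the number of strips affects only the constants.

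In this paper we optimize the stationary iteration over any fixed number $n$ of unrestricted complex parameters. As in [8], we work in free space, exclude a band of Fourier frequencies around $\omega$, and let the largest frequency be at least of order $1/L$. For *two* subdomains we find the sharp constants and all asymptotically optimal parameters, both for fixed $\omega$ and for every $\gamma>0$ apart from $2n$ critical values, where we find the sharp order. Already for $n=2$ this improves the rate in [8] for fixed $\omega$ and for $\gamma>7/4$.

We then consider $N\ge3$ equally spaced strips, with fixed $\omega$ and the same TC on all interfaces. If a propagating mode resonates with the spacing, the parameters of [8] give a divergent iteration for small $L$. We show that the best convergence factor is then $1-\Theta\big((L/N^3)^{1/(2n)}\big)$, uniformly for $L\le c_0N^{3-6n}$, and we give parameters attaining this order. In contrast to [4], a third subdomain therefore changes the exponent, from $1/5$ to $1/4$ for second-order TCs. Without resonance and for fixed $N$, the exponent remains $1/(2n+1)$, and we determine the constant.

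## 2 Schwarz Methods with Overlap

We study $(\omega^2+\Delta)u=f$ for $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ with the Sommerfeld radiation condition. For $0<L<H$, the subdomains $\Omega_1,\dots,\Omega_N$ are the strips with $x$-intervals

$$(-\infty,L),\qquad \big((j-2)H,\,(j-1)H+L\big)\ \ (1<j<N),\qquad \big((N-2)H,\infty\big).$$

After a Fourier transform in $y$, the errors are combinations of $e^{\pm\lambda x}$, where

$$\mu=\sqrt{\big||k|^2-\omega^2\big|},\qquad \lambda=\begin{cases}\mu,&|k|>\omega\quad\text{(evanescent modes)},\\-i\mu,&|k|<\omega\quad\text{(propagating modes)}.\end{cases}\tag{1}$$

Given complex parameters $s_j=p_j-iq_j=r_je^{-i\theta_j}$, we define polynomials $Q,Q_0,Q_1$ and a transmission operator by

$$Q(\lambda)=\prod_{j=1}^n(s_j+\lambda)=Q_0(\lambda^2)+\lambda Q_1(\lambda^2),\qquad \mathscr B=Q_1(-\omega^2-\nabla_y^2)\,\partial_{\mathbf n}+Q_0(-\omega^2-\nabla_y^2).\tag{2}$$

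We allow $s_j=\infty$, meaning that the factor is omitted. Up to scaling, (2) then contains every TC of this form with $\deg Q\le n$. The case $n=1$ is the Robin TC, and $n=2$ is the second-order TC of [8]. In each iteration, all subdomain problems are solved in parallel, with $\mathscr B$-data taken from the previous iterates of the neighbors.

For $N=2$, the $n$ factors of $Q$ may be shared in any way between the two sides. By formula (2) of [8], a double iteration multiplies the error by

$$\rho=e^{-2\lambda L}\prod_{j=1}^n\frac{s_j-\lambda}{s_j+\lambda}.\tag{3}$$

With $g(\mu;r,p):=\operatorname{artanh}\frac{2p\mu}{r^2+\mu^2}$, this gives

$$-\log|\rho|=\begin{cases}2L\mu+\sum_j g(\mu;r_j,p_j),&|k|>\omega,\\ \sum_j g(\mu;r_j,q_j),&|k|<\omega.\end{cases}\tag{4}$$

Replacing $p_j,q_j$ by $|p_j|,|q_j|$ does not increase $|\rho|$. For two subdomains we therefore take $\theta_j\in[0,\pi/2]$ and $r_1\le\dots\le r_n$.

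For $N\ge3$, we use the full operator (2) on both sides of every overlap, and set

$$w=e^{-\lambda L}\prod_{j=1}^n\frac{s_j-\lambda}{s_j+\lambda},\qquad z=e^{-\lambda H},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{5}$$

On an interior strip $(x_l,x_r)$ the error is $X_1e^{-\lambda(x-x_l)}+X_2e^{-\lambda(x_r-x)}$. After division by $Q(\lambda)$, its own left and right data are $(I+wzJ)X$, and the data it sends to the left and to the right are $(wI+zJ)X$. The strip thus acts by

$$M=(wI+zJ)(I+wzJ)^{-1}=\begin{pmatrix}\beta&\tau\\\tau&\beta\end{pmatrix},\qquad \beta=\frac{w(1-z^2)}{1-w^2z^2},\quad \tau=\frac{z(1-w^2)}{1-w^2z^2}.\tag{6}$$

This matrix is normal, with eigenvalues $\nu_\pm=\beta\pm\tau=(w\pm z)/(1\pm wz)$. Each of the two outer subdomains multiplies its datum by $w$.

Let $y_j\in\mathbb C^2$ consist of the data at the right end of $\Omega_j$ and at the left end of $\Omega_{j+1}$. One iteration acts on $(y_1,\dots,y_{N-1})$ by

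$$T=\Pi D,\qquad \Pi=\operatorname{diag}(J,\dots,J),\qquad D=\operatorname{diag}(w,M,\dots,M,w),\tag{7}$$

compare [1, 4]. We write $\operatorname{spr}T$ for the spectral radius. If a subdomain problem is singular, we set $|\rho|$ or $\operatorname{spr}T$ equal to $\infty$.

## 3 Optimized transmission conditions

Let $0\le k_{\min}<k_-<\omega<k_+<k_{\max}\le\infty$. The range $|k|\in[k_{\min},k_-]\cup[k_+,k_{\max}]$ consists of the propagating modes $\mu\in[a_-,b_-]$ and the evanescent modes $\mu\in[a_+,b_+]$, where

$$a_\pm=\sqrt{|k_\pm^2-\omega^2|},\qquad b_-=\sqrt{\omega^2-k_{\min}^2},\qquad b_+=\sqrt{k_{\max}^2-\omega^2}.$$

Throughout, $n\ge1$ is fixed and $b_+L$ is bounded below by a positive constant. The latter holds if $L$ is at least a fixed multiple of the mesh size $h$, $k_{\max}\ge C/h$, and $k_{\max}/\omega$ stays away from $1$. We write the min–max problems as

$$\varepsilon_n=\sup_s\inf_k\big(-\log|\rho|\big),\qquad \varepsilon_{n,N}=\sup_s\inf_k\big(-\log\operatorname{spr}T\big).\tag{8}$$

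The best convergence factors are thus $e^{-\varepsilon_n}$ and $e^{-\varepsilon_{n,N}}$. We call the inner infimum the *rate* of $s$. Parameters are *asymptotically optimal* if the ratio of their rate to the supremum tends to $1$. The symbol $\sim$ means that a ratio tends to $1$, and $\asymp$ that it stays between two positive constants. The proofs are given in Sections 4 and 5.

**Theorem 1.** *Let $N=2$, let $\omega,k_{\min},k_\pm$ be fixed, and let $L\to0$. Put $t=\min\{1,a_+/a_-\}$ and $\Phi=\min\{a_+,a_-\}/(1+t^2)$. Then*

$$\varepsilon_n\sim\varepsilon:=\big(2\cdot16^n\,\Phi L\big)^{1/(2n+1)}.$$

*Parameters, normalized as in Section 2, are asymptotically optimal if and only if*

$$s_1\sim(1-it)\frac{2\Phi}{\varepsilon},\qquad s_j\sim\Big(\frac{16}{\varepsilon^2}\Big)^{j-1}\frac{2\Phi}{\varepsilon}\quad(2\le j\le n).\tag{9}$$

*Remark 1.* Under the restriction $p_j=q_j$, Theorem 1 of [8] gives for $n=2$ the rate $(128\min\{a_+,a_-\}L)^{1/5}$. The rate above is larger by the factor $(4/(1+t^2))^{1/5}\ge2^{1/5}$, for TCs of the same form. Two different second-order TCs correspond to $n=4$ and give the exponent $1/9$, as found for complex diffusion in [4].

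For large $\omega$ we need more notation. Let $u,v>0$ and $m\ge1$. Put $(u',v')=(u,v)$ for odd $m$ and $(u',v')=(v,u)$ for even $m$. Let $t$ be the point of $\big[\sqrt{(m-1)/(m+1)},\,1\big]$ closest to $u'/v'$, and define

$$\Phi_m(u,v)=\frac{\min\{u',v't\}\,t^{m-1}}{(1+t^2)^m},\qquad \phi_j=\begin{cases}\arctan t,&j\le m,\ m-j\text{ even},\\ \pi/2-\arctan t,&j\le m,\ m-j\text{ odd},\\0,&j>m.\end{cases}\tag{10}$$

For $m=0$ put $\Phi_0(u,v)=u$ and $\phi_j=0$ for all $j$.

**Theorem 2.** *Let $N=2$, $k_\pm=\omega\pm\delta_\pm$ and $L\sim C_L\omega^{-\gamma}$, with $k_{\min}\ge0$ and $\delta_\pm,C_L,\gamma>0$ fixed, and let $\omega\to\infty$. Put $\gamma_n=1+\frac1{4n}$ and $m=\max\{0,\lceil\chi\rceil\}$, where*

$$\begin{aligned}&\gamma\ge\gamma_n:&&\chi=\frac{2n+1}{4\gamma-2},&&(u,v)=(a_+,a_-),&&\varepsilon=\big(2\cdot16^n\,\Phi_m(u,v)L\big)^{1/(2n+1)},\\ &\gamma<\gamma_n:&&\chi=2n\gamma-n-\tfrac12,&&(u,v)=(a_-,a_+),&&\varepsilon=\Big(\frac{16^n\,\Phi_m(u,v)}{4\omega}\Big)^{1/(2n)}.\end{aligned}\tag{11}$$

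*(i) If $\chi\notin\{0,1,\dots,n\}$, then $\varepsilon_n\sim\varepsilon$. Normalized parameters are asymptotically optimal if and only if $\theta_j\to\phi_j$ when $\gamma>\gamma_n$, $\theta_j\to\pi/2-\phi_j$ when $\gamma<\gamma_n$, and*

$$r_1\sim\frac2\varepsilon\min\{u\cos\phi_1,v\sin\phi_1\},\qquad r_{j+1}\sim\frac{16}{\varepsilon^2}\cos\phi_j\cos\phi_{j+1}\,r_j.$$

*For $m=0$ the first formula is replaced by $r_1\sim2u/\varepsilon$.*

*(ii) For the $2n$ remaining values of $\gamma$, the ratio $\varepsilon_n/\varepsilon$ has a finite positive limit, determined by the finite-dimensional problem in Proposition 1. If $\gamma=\gamma_n$ and $\delta_+=\delta_-$, then $\varepsilon_n$ is asymptotic to the smaller of the two expressions for $\varepsilon$ in (11), both taken with $m=n$.*

*Remark 2.* If $\delta_+=\delta_-=\delta$, then $\Phi_m\sim2^{-m}\sqrt{2\delta\omega}$. The first $m$ optimal parameters are asymptotically on the ray $p=q$. The others are asymptotically real for $\gamma>\gamma_n$ and imaginary for $\gamma<\gamma_n$. For $n=2$, the restriction in [8] therefore costs nothing when $7/8<\gamma<7/4$, and costs the factor $2^{1/5}$ in the rate when $\gamma>7/4$. At $\gamma=9/8$ our constant differs from the one printed in [8]. That constant is unbounded in $L\omega^{9/8}$, which (4) rules out, since the overlap does not damp propagating modes.

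For more subdomains, the answer depends on whether some propagating mode fits a whole number of half wavelengths into the spacing $H$.

**Theorem 3.** *Let $\omega,k_{\min},k_\pm,H$ be fixed, and suppose that $\mu_*H\in\pi\mathbb Z$ for some $\mu_*\in(a_-,b_-]$. There are positive constants $c_0,c_1,c_2,\kappa$, independent of $N$ and $L$, such that for all $N\ge3$ and $0<L\le c_0N^{3-6n}$,*

$$c_1\eta\le\varepsilon_{n,N}\le c_2\eta,\qquad\eta:=\big(L/N^3\big)^{1/(2n)}.\tag{12}$$

*A rate of at least $c_1\eta$ is attained by*

$$s_1=\kappa N^{-3}-i\omega,\qquad s_j=\kappa N^{-3}\eta^{2-2j}\quad(2\le j\le n).\tag{13}$$

*If instead the parameters of Theorem 1, or those of [8, Theorem 1], are used in (2), then for every fixed $N\ge3$,*

$$\liminf_{L\to0}\ \sup_k\ \operatorname{spr}T\ \ge\ (1+\sqrt2)^{(N-2)/(2N-2)}>1.$$

*Remark 3.* The hypothesis holds whenever $(b_--a_-)H\ge\pi$. Gander and Zhang observed that it helps to shrink the real parts of the parameters as $N$ grows [8, Section 4]. Lemmas 3 and 4 below identify $N^{-3}$ as the admissible size of the real part of a nearly constant symbol. We do not determine the sharp constant in (12), and we make no claim about relaxation, GMRES, or TCs that differ between interfaces or sides.

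For the nonresonant case, let $\Sigma(\lambda)$ be $\lambda/(1-z^2)$ times the tridiagonal matrix of size $N-1$ with diagonal $(1,1+z^2,\dots,1+z^2,1)$ and off-diagonal entries $-z$. Let $\mathcal E$ be the set of eigenvalues of all $\Sigma(\lambda)$ with $\lambda\in-i[a_-,b_-]\cup[a_+,\infty)$, and put

$$\psi(\theta)=\inf_{\sigma\in\mathcal E}\operatorname{Re}(\sigma e^{i\theta}),\qquad\Psi_N=\sup_{|\theta|<\pi/2}\psi(\theta)\cos\theta.$$

**Theorem 4.** *Let $N\ge3$ and $\omega,k_{\min},k_\pm,H$ be fixed, and suppose that $[a_-H,b_-H]\cap\pi\mathbb Z=\emptyset$. Then $0<\Psi_N<\infty$ and $\varepsilon_{n,N}\sim(16^n\,\Psi_NL)^{1/(2n+1)}$ as $L\to0$.*

## 4 Proofs for two subdomains

Each factor in (3) damps only an interval of values of $\mu$. Covering a long range by geometrically spaced factors is a classical idea, see e.g. [13]. The first lemma shows that a good rate forces such a spacing. From here on, $c$ and $C$ denote positive constants that may change from line to line.

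**Lemma 1.** *There is $C_n$ with the following property. Let $0<\varepsilon\le1$ and $b/a\ge C_n\varepsilon^{2-2n}$, and let $s_1,\dots,s_n$ be arbitrary parameters with $\sum_jg(\mu;r_j,p_j)\ge\varepsilon$ on $[a,b]$. Then all $s_j$ are finite, all $p_j$ are positive, and after renumbering*

$$c\,b\,\varepsilon^{2(n-j)+1}\le p_j\le r_j\le r_j^2/p_j\le C\,a\,\varepsilon^{1-2j},\tag{14}$$

*where $c,C$ depend only on $n$.*

*Proof.* Put $\delta=\tanh(\varepsilon/n)\asymp\varepsilon$. For each $\mu\in[a,b]$ some term is at least $\varepsilon/n$, so that $2p_j\mu\ge\delta(r_j^2+\mu^2)$. This forces $p_j>0$ and

$$\mu\in I_j:=\big[\delta r_j^2/(2p_j),\ 2p_j/\delta\big].$$

The endpoints of $I_j$ have ratio at most $4/\delta^2$. If $C_n$ is large, no $n-1$ of these intervals cover $[a,b]$, so all $n$ of them form a minimal cover.

Order the intervals by their left endpoints. Then $a\in I_1$, $b\in I_n$, and consecutive intervals meet. Hence

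$$r_1^2/p_1\le2a/\delta,\qquad r_{j+1}^2/p_{j+1}\le4p_j/\delta^2,\qquad b\le2p_n/\delta.$$

Since $p_j\le r_j\le r_j^2/p_j$, induction upwards and downwards gives (14). $\square$

We now reduce (8) to a finite-dimensional problem. Put

$$\eta=\min\big\{(a_-L)^{1/(2n+1)},\,(a_-/b_-)^{1/(2n)}\big\},\qquad\mu_j=a_-\eta^{-2j}\quad(0\le j\le n).$$

Consider a sequence of data for which $\eta\to0$, $a_+/a_-\to\alpha\in(0,\infty)$, and the limits

$$\ell_j=\lim2L\mu_j/\eta,\qquad B_j=\lim b_-/\mu_j$$

exist in $[0,\infty]$. By the choice of $\eta$, we have $\ell_n\ge2$ and $B_n\le1$, with equality in at least one of the two.

For $R_j>0$ and $\theta_j\in[0,\pi/2]$, write $c_j=\cos\theta_j$ and $d_j=\sin\theta_j$. For $0\le j\le n$ consider the conditions

$$\frac{2c_jR_j}{x}+\frac{2c_{j+1}x}{R_{j+1}}+\ell_jx\ge E\quad\text{for all }x>0,\tag{E$_j$}$$

$$\frac{2d_jR_j}{x}+\frac{2d_{j+1}x}{R_{j+1}}\ge E\quad\text{for all finite }x\in(0,B_j].\tag{P$_j$}$$

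Terms containing $R_0$ or $R_{n+1}$ are omitted. Condition (E$_0$) is imposed only for $x\ge\alpha$, and (P$_0$) only for $x\ge1$. Condition (E$_j$) is void if $\ell_j=\infty$, and (P$_j$) is void if $B_j=0$.

**Proposition 1.** *Let $E^*$ be the supremum of the $E>0$ for which these conditions have a solution $(R,\theta)$. Then $0<E^*<\infty$ and $\varepsilon_n/\eta\to E^*$. Normalized parameters are asymptotically optimal if and only if every subsequence of $\big(r_j/(\eta\mu_j),\theta_j\big)_j$ has a further subsequence converging to a solution with $E=E^*$.*

*Proof.* Minimizing in $x$ turns the conditions into the following ones, where $1\le j<n$:

$$\begin{aligned}&(\mathrm E_0),\ \ell_0=0:&&2\alpha c_1\ge ER_1,&&(\mathrm P_0):&&2d_1\ge ER_1,\\ &(\mathrm E_j),\ \ell_j=0:&&16c_jc_{j+1}R_j\ge E^2R_{j+1},\quad&&(\mathrm P_j),\ B_j=\infty:&&16d_jd_{j+1}R_j\ge E^2R_{j+1},\\ &(\mathrm E_n),\ \ell_n<\infty:&&8\ell_nc_nR_n\ge E^2,&&(\mathrm P_n):&&2d_nR_n\ge EB_n.\end{aligned}\tag{15}$$

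The whole left column applies if $\ell_n=2$, and the whole right column applies if $B_n=1$. Multiplying the inequalities in that column eliminates the $R_j$ and gives $E^*<\infty$. The choice $R_j=1$, $\theta_j=\pi/4$ gives $E^*>0$.

We use the following expansion. Suppose that $r_j/(\eta\mu_j)\to R_j\in(0,\infty)$ for all $j$ and that the angles converge. If $\mu/\mu_j\to x\in(0,\infty)$, then $r_j/\mu\sim\eta R_j/x$ and $\mu/r_{j+1}\sim\eta x/R_{j+1}$, while every other parameter contributes $O(\eta^3)$ to (4). Hence $-\eta^{-1}\log|\rho|$ tends to the left side of (E$_j$) for evanescent modes, and to that of (P$_j$) for propagating modes.

*Necessity.* Suppose the rate is at least $E\eta$ along a subsequence, with $E>0$ fixed. If $\ell_n=2$, then $\mu_n\sim\eta/L=o(b_+)$, and eventually $2L\mu\le E\eta/2$ on $[a_+,E\mu_n/5]$. We apply Lemma 1 on this interval with $\varepsilon=E\eta/2$. If $B_n=1$, we apply it on $[a_-,b_-]$ with $q_j$ in place of $p_j$.

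In both cases $b/a\asymp\eta^{-2n}$, so (14) gives $r_j\asymp\eta\mu_j$. Along a further subsequence the scaled parameters converge. Every $x$ occurring in a nonvoid condition is a limit of $\mu/\mu_j$ with $\mu$ in the frequency range. For (E$_j$) this uses that $\ell_j<\infty$ implies $\mu_j=O(\eta/L)=o(b_+)$. By the expansion, the limit satisfies all the conditions.

*Sufficiency.* Suppose the scaled parameters converge to a solution with value $E>0$. It suffices to show $\liminf(-\eta^{-1}\log|\rho|)\ge E$ along any sequence of modes of one type for which all $\mu/\mu_j$ converge in $[0,\infty]$. If one of these limits is finite and positive, the expansion gives the claim. Otherwise $\mu_j\ll\mu\ll\mu_{j+1}$ for some $0\le j\le n$, where $\mu_{n+1}=\infty$.

For evanescent modes, letting $x\to\infty$ in (E$_j$) shows that either $\ell_j>0$, or $j<n$ and $c_{j+1}>0$. In the first case $L\mu/\eta\to\infty$. In the second,

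$$g(\mu;r_{j+1},p_{j+1})\ge c\min\{\mu/r_{j+1},\,r_{j+1}/\mu\}\gg\eta.$$

For propagating modes we have $B_j=\infty$, hence $j<n$ and $d_{j+1}>0$ by (P$_j$), and the same estimate applies. All terms in (4) are nonnegative, so the claim follows.

Necessity gives $\limsup\varepsilon_n/\eta\le E^*$, and sufficiency gives $\liminf\varepsilon_n/\eta\ge E^*$. The limits of asymptotically optimal parameters satisfy the conditions for all $E<E^*$, and so for $E^*$. Together with sufficiency, this proves the last assertion. $\square$

It remains to optimize the angles.

**Lemma 2.** *For $m\ge1$, the maximum over $\varphi\in[0,\pi/2]^m$ of*

$$F(\varphi)=\min\{u\cos\varphi_1,v\sin\varphi_1\}\cdot\prod_{j=1}^{m-1}\min\{\cos\varphi_j\cos\varphi_{j+1},\,\sin\varphi_j\sin\varphi_{j+1}\}\cdot\cos\varphi_m$$

*is $\Phi_m(u,v)$. It is attained only at the angles $\phi_1,\dots,\phi_m$ of (10).*

*Proof.* Put $\varkappa=(1-t^2)/(1+t^2)$, so that $0\le\varkappa\le1/m$ and $\varkappa<1$. Define

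$$\varkappa_j=(-1)^{m-j}\varkappa,\qquad e_j=\tfrac12+(-1)^{m-j}\big(\tfrac12-(m-j)\varkappa\big)\in[0,1]\qquad(0\le j\le m).$$

Then $e_m=1$ and $e_{j-1}+e_j=1+\varkappa_j$. We bound the minima in $F$, in order, by $\min\{X,Y\}\le X^{e_j}Y^{1-e_j}$ with $j=0,\dots,m-1$. This gives

$$F(\varphi)\le u^{e_0}v^{1-e_0}\prod_{j=1}^m(\cos\varphi_j)^{1+\varkappa_j}(\sin\varphi_j)^{1-\varkappa_j}.$$

The $j$th factor is maximal only when $\cos2\varphi_j=\varkappa_j$, that is, when $\varphi_j=\phi_j$.

We check that equality holds at $\varphi=\phi$. Since $\phi_j+\phi_{j+1}=\pi/2$, the two entries of each minimum in the product agree. The first minimum equals $\cos\phi_m\min\{u',v't\}$, and the exponent assigned to the entry containing $u'$ is $m\varkappa$. By the choice of $t$, either $u'=v't$, or $u'>v't$ and $m\varkappa=0$, or $u'<v't$ and $m\varkappa=1$. Each case gives equality. Finally, substitution gives $F(\phi)=\Phi_m(u,v)$. $\square$

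*Proof of Theorems 1 and 2.* In Theorem 2 we have $a_\pm\sim\sqrt{2\delta_\pm\omega}$ and $b_-\sim\omega$, so all the limits required by Proposition 1 exist.

Let first $\gamma>\gamma_n$ with $\chi$ not an integer. Then $\eta=(a_-L)^{1/(2n+1)}$, $\ell_n=2$, and $\ell_j=0$ for $j<n$. Moreover $b_-/\mu_j\asymp\omega^{(1-j/\chi)/2}$, so $B_j=\infty$ for $j<m$ and $B_j=0$ for $j\ge m$. The conditions are thus the left column of (15) together with (P$_0$), …, (P$_{m-1}$). Taking the stronger inequality for each $j$ and multiplying, we obtain

$$E^{2n+1}\le2\cdot16^n\,F(\theta_1,\dots,\theta_m)\prod_{j>m}c_j^2,\qquad\text{where }F\text{ is taken with }(u,v)=(\alpha,1).$$

For given angles with positive right side, equality is attained exactly when all $n+1$ multiplied inequalities are equalities, and this determines the $R_j$. By Lemma 2, $(E^*)^{2n+1}=2\cdot16^n\Phi_m(\alpha,1)$, and the maximizer is unique. Since $\Phi_m$ is continuous and homogeneous of degree one, undoing the scaling gives (i).

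In Theorem 1 we have $\ell_n=2$ and $B_j=0$ for $j\ge1$. The same computation with $m=1$ gives the stated rate and (9).

Let next $\gamma<\gamma_n$ with $\chi\notin\{0,\dots,n\}$. Then $\eta=(a_-/b_-)^{1/(2n)}$, $B_n=1$, and $B_j=\infty$ for $j<n$. Moreover $L\mu_j/\eta\asymp\omega^{(j-\chi)/(2n)}$, so $\ell_j=0$ for $j<m$ and $\ell_j=\infty$ for $j\ge m$. With $\varphi_j=\pi/2-\theta_j$, the product of the conditions is

$$E^{2n}\le\tfrac14\,16^n\,F(\varphi_1,\dots,\varphi_m)\prod_{j>m}\cos^2\varphi_j,$$

where $F$ is taken with $(u,v)=(1,\alpha)$, and $F=1$ if $m=0$. We conclude as before.

The first assertion of (ii) follows from Proposition 1, because $\varepsilon/\eta$ has a finite positive limit. If $\gamma=\gamma_n$ and $\delta_+=\delta_-$, then $\alpha=1$, both $\ell_n$ and $B_n$ are finite and positive, and all of (15) applies. Dropping (P$_n$) or (E$_n$), respectively, gives

$$E^{2n+1}\le16^n\ell_n\Phi_n(1,1),\qquad E^{2n}\le16^n\Phi_n(1,1)/(4B_n).$$

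Conversely, take all $\theta_j=\pi/4$ and define the $R_j$ by equality in the conditions of index less than $n$. Then (E$_n$) and (P$_n$) become exactly these two inequalities. So $E^*$ is the largest number satisfying both, which proves (ii). $\square$

## 5 Proofs for many subdomains

Up to the end of the proof of Theorem 3, all constants are independent of $N$ and $L$.

The evanescent modes behave as they do for two subdomains. Since $\Pi$ is unitary and $D$ is normal, the modulus of each eigenvalue of $T$ lies between the smallest and the largest of $|w|,|\nu_+|,|\nu_-|$. For $0<z<1$ we have

$$1-|\nu_\pm|^2=(1-|w|^2)\frac{1-z^2}{|1\pm wz|^2}.$$

Hence $\operatorname{spr}T<1$ if and only if $|w|<1$, and in that case

$$\tanh\frac{\mu H}2\le\frac{1-(\operatorname{spr}T)^2}{1-|w|^2}\le\coth\frac{\mu H}2.\tag{16}$$

For the propagating modes we use a transfer matrix. If $\nu\tau\ne0$, the equation $Ty=\nu y$ is equivalent to

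$$(w,-\nu)\,y_1=0,\qquad y_{j+1}=Gy_j,\qquad(\nu,-w)\,y_{N-1}=0,\qquad G=\frac1\tau\begin{pmatrix}\nu&-\beta\\\beta&(\tau^2-\beta^2)/\nu\end{pmatrix}.\tag{17}$$

Here $\det G=1$. We write $\operatorname{tr}G=2\cos\xi$ with $\xi\in\mathbb C$, that is,

$$\nu^2-2\tau\nu\cos\xi+\tau^2-\beta^2=0.\tag{18}$$

By (17), $\nu$ is an eigenvalue exactly when $f_{N-2}=0$, where $f_j=(\nu,-w)G^j(\nu,w)^{\mathsf T}$. These numbers satisfy $f_{j+1}+f_{j-1}=2\cos\xi\,f_j$. Using $w-\beta=wz\tau$, we find

$$f_0=\nu^2-w^2,\qquad f_{-1}=\frac\nu\tau\big(\tau^2-(w-\beta)^2\big)=\nu z(1-w^2).$$

For $\sin\xi\ne0$, the eigenvalue condition is therefore

$$A(\nu)\sin(N-1)\xi=\sin(N-2)\xi,\qquad A(\nu):=\frac{\nu^2-w^2}{\nu z(1-w^2)}.\tag{19}$$

Replacing $z$ by $-z$ exchanges $\nu_+$ and $\nu_-$ and changes the sign of $\tau$. It leaves the spectrum unchanged, as the substitution $y_j\mapsto(-1)^jy_j$ shows.

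The next lemma is a quantitative form of the energy argument of [3].

**Lemma 3.** *For each $w_0<1$ there is $\delta_0>0$ such that, for all $N\ge3$, the conditions $|z|=1$, $|w|\le w_0$ and $|\operatorname{Im}w|\le\delta_0N^{-3}$ imply $(\operatorname{spr}T)^2\le1-\delta_0N^{-3}$.*

*Proof.* Put $\delta=\delta_0N^{-3}\le1/2$, and suppose that $Ty=\nu y$ with $\|y\|=1$ and $|\nu|^2>1-\delta$. For $|z|=1$,

$$|\nu_\pm|^2-1=\pm\frac{4\operatorname{Im}w\operatorname{Im}z}{|1\pm wz|^2},$$

so $\|M\|^2\le1+C\delta$. If $y',y''$ are the first and last scalar entries of $y$, then

$$1-\delta<\|Dy\|^2\le1+C\delta-(1-w_0^2)\big(|y'|^2+|y''|^2\big).$$

With the end conditions in (17), this gives $\|y_1\|^2+\|y_{N-1}\|^2\le C\delta$. Moreover $|\nu|\asymp1$, $|\tau|\asymp1$ and $|\beta|\le C$, so $\|G\|\le C$.

Put $l=N-2$ and let $1\le j\le l$. If $|\operatorname{Im}\xi|\le1/l$, we use $G^j=U_jG-U_{j-1}I$ with $U_j=\sin j\xi/\sin\xi$, extended by continuity. Since $|U_j|\le je^{j|\operatorname{Im}\xi|}\le3l$, we get $\|y_{j+1}\|\le CN\|y_1\|$. If $|\operatorname{Im}\xi|>1/l$, we use

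$$y_{j+1}=\frac{\sin(l-j)\xi}{\sin l\xi}\,y_1+\frac{\sin j\xi}{\sin l\xi}\,y_{N-1},$$

where both coefficients have modulus at most $\coth(l|\operatorname{Im}\xi|)\le\coth1$.

In either case, summing over $j$ gives $1=\|y\|^2\le CN^3\delta=C\delta_0$. This is false for small $\delta_0$. $\square$

To prove divergence, we describe $w$ on the propagating band by an effective Robin symbol $\sigma(\mu)$, defined by $w=(\sigma-\lambda)/(\sigma+\lambda)$. Put $\zeta_0=L+\sum_{j\ge2}1/r_j$ and suppose that $(1+r_1)\zeta_0$ is small. Then

$$e^{-\lambda L}\prod_{j\ge2}\frac{s_j-\lambda}{s_j+\lambda}=\frac{1-\lambda\zeta}{1+\lambda\zeta}$$

with a continuous function $\zeta(\mu)=O(\zeta_0)$. It follows that

$$\sigma=\frac{s_1+\lambda^2\zeta}{1+s_1\zeta},\qquad|\sigma-s_1|\le C(1+r_1^2)\zeta_0.\tag{20}$$

For $z^2\ne1$, the eigenvalues of $M$ become

$$\nu_\pm=\frac{\sigma-\Lambda_\pm}{\sigma+\Lambda_\pm},\qquad|\nu_\pm|^2-1=\frac{-4\Lambda_\pm\operatorname{Re}\sigma}{|\sigma+\Lambda_\pm|^2},\qquad\Lambda_\pm=\lambda\frac{1\mp z}{1\pm z}.\tag{21}$$

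The numbers $\Lambda_+=-\mu\tan(\mu H/2)$ and $\Lambda_-=\mu\cot(\mu H/2)$ are real, with product $-\mu^2$. Replacing $z$ by $-z$ where necessary, we assume from now on that $\Lambda_+<0$.

Under the hypothesis of Theorem 3, $\Lambda_+\to-\infty$ as $\mu\uparrow\mu_*$. Consider a sequence of continuous symbols with $\operatorname{Re}\sigma>0$ and $\min|\sigma|\to\infty$. By the intermediate value theorem, there is eventually a $\mu$ in the band with $\Lambda_+=-|\sigma(\mu)|$. At this frequency,

$$\log|\nu_+|=\operatorname{artanh}\frac{\operatorname{Re}\sigma}{|\sigma|},\qquad\log|\nu_-|=O\Big(\frac{\operatorname{Re}\sigma}{|\sigma|^3}\Big),\qquad\log|w|=O\Big(\frac1{|\sigma|}\Big).$$

Since $|\det T|=|w|^2|\nu_+\nu_-|^{N-2}$, we obtain

$$(2N-2)\log\operatorname{spr}T\ge(N-2)(1-o(1))\operatorname{artanh}\frac{\operatorname{Re}\sigma}{|\sigma|}-\frac C{|\sigma|}.\tag{22}$$

This excludes large real parts. To reach the scale $N^{-3}$, we locate an eigenvalue with $\xi$ close to $\pi/(N-1)$. Losses of order $N^{-3}$ for such band-edge modes are known for chains of atoms coupled to a waveguide, see [14]. Here the estimate has to be uniform in the symbol.

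**Lemma 4.** *Under the hypothesis of Theorem 3, there is $K_0$ with the following property. Let $N\ge3$ and $s\in\mathbb C$ with $p=\operatorname{Re}s\ge K_0N^{-3}$. If $\sigma$ is continuous and $|\sigma-s|\le p/K_0$ on $[a_-,b_-]$, then $\operatorname{spr}T>1$ for some propagating mode in the range.*

*Proof.* Otherwise there is a sequence with $pN^3\to\infty$, $\max|\sigma-s|=o(p)$, and $\operatorname{spr}T\le1$ on the whole band. After passing to a subsequence, either $s\to s_\infty\in\mathbb C$ or $|s|\to\infty$. In the second case (22) shows that $p$ is bounded. In both cases, therefore, $p$ is bounded, $N\to\infty$, and $\sigma-s\to0$ uniformly.

*Choice of the frequency.* If $s\to s_\infty$, put $\varrho=1$. Fix $\mu$ in the band with $z^2\ne1$ and $s_\infty\notin\{\pm\lambda,\pm\Lambda_+,\pm\Lambda_-\}$, which excludes only finitely many $\mu$. Then $w$, $\nu_\pm$, $1\pm wz$ and $\beta$ have finite nonzero limits, and $|\tau|\le C|1-w^2|$. A computation gives

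$$A(\nu_+)-1=\frac{w(1-z^2)}{(1+wz)(w+z)},$$

which also has a finite nonzero limit.

If $|s|\to\infty$, put $\varrho=1/|s|$ and take the frequency used in (22). Since $p$ is bounded, we may assume $\sigma/|\sigma|\to\pm i$. Then $\nu_+\to\mp i$, $\nu_-\to1$, $w\to1$ and $|1-w^2|\asymp\varrho$.

In both cases $0<|\tau|\le C$ and $|\beta|\asymp1$, and (21) gives

$$|\nu_+|^2-1\asymp\varrho p,\qquad\big||\nu_-|^2-1\big|\le C\varrho p.\tag{23}$$

*An eigenvalue near the band edge.* Put $\xi_0=\pi/(N-1)$. On the disc $|\xi|\le2\xi_0$, equation (18) has the analytic root

$$\nu(\xi)=\tau\cos\xi+\beta\sqrt{1-(\tau/\beta)^2\sin^2\xi}=\nu_++O(|\tau||\xi|^2),\qquad\nu'(\xi)=O(|\xi|).$$

We claim that $|\cos\xi-A(\nu(\xi))|\ge c/\varrho$ on this disc. In the first case this holds because $A(\nu(\xi))=A(\nu_+)+O(|\xi|^2)$. In the second it holds because $\nu(\xi)^2-w^2\to-2$, so that $|A(\nu(\xi))|\asymp1/\varrho$.

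Equation (19) is satisfied if $\tan(N-1)\xi=\sin\xi/(\cos\xi-A(\nu(\xi)))$. The continuous map

$$\xi\mapsto\xi_0+\frac1{N-1}\arctan\frac{\sin\xi}{\cos\xi-A(\nu(\xi))}$$

sends the disc into $\{|\xi-\xi_0|\le C\varrho N^{-2}\}$. By Brouwer's theorem it has a fixed point $\xi_1$ for large $N$, and $\sin\xi_1\ne0$. Hence $\nu(\xi_1)$ is an eigenvalue of $T$, and

$$|\nu(\xi_1)-\nu(\xi_0)|\le C\varrho N^{-3}.$$

*Its modulus.* The left side of (18) at $\xi_0$ is the characteristic polynomial of $\operatorname{diag}(e^{i\xi_0},e^{-i\xi_0})JM$. Let $X$ be a unit eigenvector of this matrix for $\nu(\xi_0)$. Then $(JM-\nu_+I)X=O(1/N)$. The normal matrix $JM$ has eigenvalues $\nu_+$ and $-\nu_-$, at distance $2|\beta|\ge c$. So the component of $X$ along the second eigenvector is $O(1/N)$. Since $\xi_0$ is real,

$$|\nu(\xi_0)|^2=\|JMX\|^2=(1-\vartheta)|\nu_+|^2+\vartheta|\nu_-|^2,\qquad0\le\vartheta\le CN^{-2}.$$

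By (23), $|\nu(\xi_0)|\ge1+c\varrho p$ for large $N$. Thus $|\nu(\xi_1)|\ge1+\varrho(cp-CN^{-3})>1$ eventually, a contradiction. $\square$

*Proof of Theorem 3.* We take $\eta$ from (12) and $c_0\le\min\{1,H\}$. The restriction on $L$ gives $\eta\le c_0^{1/(2n)}N^{-3}$ and $L\le c_0N^{-3}$.

*Lower bound.* Use (13), with $p=\kappa N^{-3}$ and $\kappa\le1$. On the propagating band, the factor of $w$ containing $s_1$ has modulus at most some fixed $w_0<1$, and imaginary part $O(p)$. The other factors have modulus one and total argument $O(L+\eta^2/p)$. Hence

$$|\operatorname{Im}w|\le C\big(\kappa+c_0+c_0^{1/n}/\kappa\big)N^{-3}.$$

We choose first $\kappa$ and then $c_0$ small. Lemma 3 gives $-\log\operatorname{spr}T\ge cN^{-3}\ge c\eta$ on this band.

For evanescent modes, $-\log|w|=L\mu+\sum_jg(\mu;r_j,p_j)$ is a sum of nonnegative terms. If $a_+\le\mu\le p/\eta$, the term $j=1$ is at least $cp/\mu\ge c\eta$. If $p\eta^{3-2j}\le\mu\le p\eta^{1-2j}$ with $2\le j\le n$, the $j$th term is at least $\eta$. If $\mu\ge p\eta^{1-2n}$, then $L\mu\ge\kappa\eta$. By (16), the rate is at least $c_1\eta$.

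*Upper bound.* Suppose some parameters have rate at least $\varepsilon=K\eta$. We will fix a large $K$ and then decrease $c_0$ so that $\varepsilon$ is small. The constants $c,C$ below do not depend on $K$.

By (16), there is a fixed $c'\in(0,1]$ with $-\log|w|\ge2c'\varepsilon$ for all evanescent modes in the range. For small $\varepsilon$ we have $c'\varepsilon/L\le b_+$, and so

$$\sum_jg(\mu;r_j,p_j)\ge c'\varepsilon\qquad\text{on }[a_+,c'\varepsilon/L].$$

Since $\varepsilon^{2n-1}/L=K^{2n-1}/(\eta N^3)\ge K$, Lemma 1 applies for large $K$. After renumbering, it gives

$$p_j\ge cK^{2n}N^{-3}\varepsilon^{2-2j},\qquad r_1\le r_1^2/p_1\le C/\varepsilon.$$

As $L=K^{-2n}N^3\varepsilon^{2n}$, we get

$$\zeta_0\le CK^{-2n}N^3\varepsilon^2\le C\eta=C\varepsilon/K.$$

Thus $(1+r_1)\zeta_0\le C/K$, and (20) is available. Moreover $r_1^2\zeta_0\le Cp_1/K$ and $\zeta_0\le CN^{-3}\le Cp_1/K$. Therefore

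$$|\sigma-s_1|\le Cp_1/K,\qquad p_1\ge cKN^{-3}.$$

For a large fixed $K$, Lemma 4 gives a mode with $\operatorname{spr}T>1$. This contradiction proves (12) with $c_2=K$.

*Divergence.* For the parameters of Theorem 1 and of [8, Theorem 1], we have $r_1\to\infty$, $r_1\zeta_0\to0$ and $\lim\theta_1\in(0,\pi/4]$. By (20), $\sigma\sim s_1$ uniformly on the band. The claim follows from (22), because $\operatorname{artanh}(1/\sqrt2)=\log(1+\sqrt2)$. $\square$

*Proof of Theorem 4.* By hypothesis, $z^2$ stays away from $1$ on the whole frequency range. Put

$$Z=(I-zJ)(I+zJ)^{-1}=\frac{(1+z^2)I-2zJ}{1-z^2},\qquad\Lambda=\lambda\operatorname{diag}(1,Z,\dots,Z,1).$$

On the eigenspaces of $\Pi$ for $\pm1$, use the basis formed by the vectors $(1,\pm1)^{\mathsf T}/\sqrt2$ at each overlap. The compression of $\Lambda$ to the first eigenspace is $\Sigma$. Its compression to the second is $\Sigma$ with the off-diagonal signs reversed, which is similar to $\Sigma$.

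For evanescent modes, $\Lambda$ is real symmetric and bounded below by $a_+\tanh(a_+H/2)$, and hence so is $\Sigma$. For propagating modes, $\Sigma$ is a real symmetric tridiagonal matrix with nonzero off-diagonal entries, minus $\frac{i\mu}2\operatorname{diag}(1,0,\dots,0,1)$. Its eigenvectors have nonzero first entry, so its eigenvalues have negative imaginary part. These eigenvalues form a compact set as $\mu$ ranges over $[a_-,b_-]$. Hence $\psi(\theta)>0$ for $\theta$ slightly below $\pi/2$. Since $\psi$ is bounded above, $0<\Psi_N<\infty$.

Now take $\eta=(a_-L)^{1/(2n+1)}$ and $\mu_j$ as in Section 4. If the rate is at least $E\eta$ with $E>0$ fixed, then (16) and Lemma 1, applied on $[a_+,c\eta/L]$, give $p_j\asymp r_j\asymp\eta\mu_j$. It therefore suffices to consider parameters for which $r_j/(\eta\mu_j)\to R_j\in(0,\infty)$ and the angles tend to limits $\theta_j\in(-\pi/2,\pi/2)$.

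For bounded $\lambda$ we then have $w=1-2\lambda/s_1+O(\eta^2)$. Since $1-\nu_\pm=(1-w)(1\mp z)/(1\pm wz)$, it follows that

$$T=\Pi-\frac2{s_1}\Pi\Lambda+O(\eta^2).$$

We use first-order perturbation theory for semisimple eigenvalues [11, Chapter II, Theorem 5.4]: the eigenvalues of $\Pi+\eta T_1+o(\eta)$ are $\pm1+\eta\nu'+o(\eta)$, where $\nu'$ runs through the eigenvalues of the compression of $T_1$ to the eigenspace of $\Pi$ for $\pm1$. Along any sequence of frequencies with finite limit $\lambda$, this gives

$$-\eta^{-1}\log\operatorname{spr}T\to\frac2{a_-R_1}\min_{\sigma\in\operatorname{spec}\Sigma(\lambda)}\operatorname{Re}(\sigma e^{i\theta_1}).$$

Along sequences with $\mu\to\infty$, both bounds in (16) tend to $1$, so $\operatorname{spr}T$ may be replaced by $|w|$. The estimates in the proof of Proposition 1 then apply with $L$ in place of $2L$. At the scales $\mu_1,\dots,\mu_n$ they give (E$_1$), …, (E$_n$) with $\ell_n=1$. At all other unbounded scales, $-\eta^{-1}\log|w|\to\infty$.

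Consequently, the rate is at least $(E-o(1))\eta$ if and only if

$$2\psi(\theta_1)\ge Ea_-R_1,\qquad16c_jc_{j+1}R_j\ge E^2R_{j+1}\ \ (1\le j<n),\qquad8c_nR_n\ge E^2,$$

where again $c_j=\cos\theta_j$. Multiplication gives

$$a_-E^{2n+1}\le16^n\,\psi(\theta_1)\cos\theta_1\prod_{j\ge2}c_j^2\le16^n\,\Psi_N.$$

The last bound is approached by choosing $\theta_1$ nearly maximizing, $\theta_j=0$ for $j\ge2$, and the $R_j$ by equality. $\square$

## References

1. Bootland, N., Dolean, V., Kyriakis, A., Pestana, J.: Analysis of parallel Schwarz algorithms for time-harmonic problems using block Toeplitz matrices. Electron. Trans. Numer. Anal. **55**, 112–141 (2022)
2. Cai, X.C., Casarin, M.A., Elliott Jr., F.W., Widlund, O.B.: Overlapping Schwarz algorithms for solving Helmholtz's equation. In: Domain Decomposition Methods 10, Contemporary Mathematics 218. AMS (1998)
3. Després, B.: Domain decomposition method and the Helmholtz problem. In: Mathematical and Numerical Aspects of Wave Propagation Phenomena, pp. 44–52. SIAM (1991)
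4. Dolean, V., Gander, M.J., Kyriakis, A.: Closed form optimized transmission conditions for complex diffusion with many subdomains. SIAM J. Sci. Comput. **45** (2023), arXiv:2204.09754
5. Druskin, V., Güttel, S., Knizhnerman, L.: Near-optimal perfectly matched layers for indefinite Helmholtz problems. SIAM Rev. **58**, 90–116 (2016)
6. Gander, M.J., Halpern, L., Magoulès, F.: An optimized Schwarz method with two-sided Robin transmission conditions for the Helmholtz equation. Int. J. Numer. Meth. Fluids **55**, 163–175 (2007)
7. Gander, M.J., Magoulès, F., Nataf, F.: Optimized Schwarz methods without overlap for the Helmholtz equation. SIAM J. Sci. Comput. **24**, 38–60 (2002)
8. Gander, M.J., Zhang, H.: Optimized Schwarz methods with overlap for the Helmholtz equation. In: Domain Decomposition Methods in Science and Engineering XXI, pp. 207–215. Springer (2014)
9. Gander, M.J., Zhang, H.: Optimized Schwarz methods with overlap for the Helmholtz equation. SIAM J. Sci. Comput. **38**, A3195–A3219 (2016)
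10. Gander, M.J., Zhang, H.: Schwarz methods by domain truncation. Acta Numer. **31**, 1–134 (2022)
11. Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer (1976)
12. Kim, S., Zhang, H.: Optimized Schwarz method with complete radiation transmission conditions for the Helmholtz equation in waveguides. SIAM J. Numer. Anal. **53**, 1537–1558 (2015)
13. Newman, D.J.: Rational approximation to $|x|$. Michigan Math. J. **11**, 11–14 (1964)
14. Zhang, Y.-X., Mølmer, K.: Theory of subradiant states of a one-dimensional two-level atom chain. Phys. Rev. Lett. **122**, 203605 (2019)
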